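\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sG}{\mathcal{G}_{\mathrm{subG}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Robust Gromov--Wasserstein Alignment\\ from Corrupted Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gromov--Wasserstein (GW) distance sees a dataset only through its pairwise distances, but its minimax robustness theory concerns corrupted points. We ask what happens when an adversary instead rewrites an $\eta$-fraction of the distances at \emph{every} point. The partial GW estimator then has unbounded error. We replace it by an estimator that fits the squared norms of the points and trims pairs from the remaining distortion. For data in $\R^{d_1}$ and $\R^{d_2}$ with $k\ge4$ bounded moments, it attains the minimax risk, which is of order $\eta^{1/2}(d\eta\wedge1)^{1/2-2/k}$ with $d=d_1\wedge d_2$. Thus only the smaller dimension matters. The estimator also returns an alignment plan whose excess cost on the clean data is of the same, optimal, order. For sub-Gaussian data in $\R^d$, the risk is $\sqrt d\,\eta$ up to a factor $\log(1/\eta)$, whereas corrupting an $\eta$-fraction of the points costs at least order $d\sqrt\eta$. The analysis rests on showing that the distortion between two Euclidean datasets cannot concentrate on a row-sparse set of pairs unless it is already small.
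\end{abstract}

\section{Introduction}

Datasets that live in different spaces can be compared by matching their internal geometries. For distributions $\mu$ on $\R^{d_1}$ and $\nu$ on $\R^{d_2}$, the quadratic GW distance \cite{memoli} does so through
\[
\GW(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\E_{\pi\otimes\pi}\Big[\big(|X-X'|^2-|Y-Y'|^2\big)^2\Big]^{1/2},
\]
where $\Pi(\mu,\nu)$ is the set of couplings. Gong, Nietert and Goldfeld \cite{gng} determined how well this quantity can be estimated after an adversary relocates an $\eps$-fraction of each distribution. Their optimal estimator is the partial GW distance, which discards an $\eps$-fraction of the points before aligning.

The input to a GW solver, however, is a pair of distance matrices. When distances are measured directly, errors strike individual entries. Relocating points corrupts about a $2\eps$-fraction of the entries in a very special pattern: it destroys a few rows and columns and leaves a large submatrix intact. We study the opposite pattern, in which up to an $\eta$-fraction of each row is wrong and no point is clean. \emph{How well can two datasets be aligned when their distances, rather than their points, are contaminated?}

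\subsection{Contributions}

We answer this question for the three distribution families of \cite{gng}. At unit scale, the minimax risks without sampling compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Family on $\R^d$ & Corrupted points \cite{gng} & Corrupted distances\\
\hline
$k$th moments & $\eps^{1/2-2/k}$ & $\eta^{1/2}(d\eta\wedge1)^{1/2-2/k}$\\
Sliced $k$th moments, $k$ fixed & $d\,\eps^{1/2-2/k}$ & $\sqrt d\,\eta^{1-2/k}$\\
Sub-Gaussian & $(d+\log\frac1\eps)\,\eps^{1/2}$ & $\sqrt d\,\eta\log\frac1\eta$\\
\hline
\end{tabular}
\end{center}
The last entry is tight for $\eta\le1/d$, and tight up to the logarithm otherwise. Spreading the errors over all rows therefore makes them much less harmful. With only four moments, for example, the risk under point corruption does not vanish as $\eps\to0$, while ours is $\sqrt\eta$ in every dimension.

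A single estimator, which knows only $\eta$, attains all the upper bounds. It approximates the clean cost of every coupling at once, so it yields a robust alignment \emph{plan} as well as a robust value. For moment families in different dimensions, the risk is determined by the smaller dimension. This differs from point corruption, where a pair of families is as hard as their union \cite[Theorem 3]{gng}. We also treat finite samples and simultaneous corruption of points and distances.

\subsection{Related Work}

The closest work is \cite{gng}, from which we take the estimation problem and the distribution families. Other robust variants of GW relax the marginal constraints \cite{chapel,kong} or temper large distortions \cite{cbd}. We know of no minimax theory for GW under corrupted distances. For clean samples, convergence rates governed by the smaller dimension, and nearly matching minimax lower bounds, appear in \cite{zgms,kw1,kw2}.

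The row-sparse error model comes from robust principal component analysis \cite{cspw,hkz}. From that literature we borrow the operator norm bound for row-sparse matrices and the use of block-diagonal examples. For Euclidean distance matrices, Deng and Wang \cite{dw} prove exact recovery when $\eta\lesssim1/(\mu_0\kappa^2d)$, where $\mu_0$ and $\kappa$ are the incoherence and condition number of the Gram matrix. Our families bound neither parameter, and we allow $\eta$ to stay constant as $d$ grows. Without incoherence, the matrix decomposition bounds of \cite{anw} give root-mean-square error of order $\sqrt\eta$ for bounded entries. Our results allow unbounded data, and for bounded data they give GW error of order $\sqrt\eta\wedge\eta\sqrt{d_1\wedge d_2}$.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ norms. A \emph{kernel} on a standard probability space $(\Omega,P)$ is a symmetric measurable function on $\Omega^2$. We identify a square-integrable kernel with its integral operator, whose operator and trace norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For $v:\Omega\to\R$, set $v^\oplus(\omega,\omega'):=v(\omega)+v(\omega')$. For $X\sim\mu$, let $\bar X:=X-\E X$ and let $\Sigma_\mu$ be the covariance matrix. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

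\section{Robust Alignment from Corrupted Distances}

We first define the estimator and state its main structural property, then give the risk bounds. Proofs are collected in Section~\ref{sec:proofs}.

\subsection{Structure of the Pair-Trimmed Cost}

A dataset is a random vector $X:(\Omega,P)\to\R^{d_1}$ with law $\mu$ and finite fourth moment. Its distance kernel is $D_X(\omega,\omega'):=|X(\omega)-X(\omega')|^2$. A symmetric measurable set $S\subseteq\Omega^2$ is \emph{$t$-sparse} if each section $\{\omega':(\omega,\omega')\in S\}$ has probability at most $t$. An \emph{$\eta$-corruption} of $D_X$ is any kernel $\tilde D_X$ that equals $D_X$ outside some $\eta$-sparse set.

Let $Y:(\Omega',P')\to\R^{d_2}$ be a second dataset, with law $\nu$, and put $d:=d_1\wedge d_2$. Given $\pi\in\Pi(P,P')$, we regard all functions and kernels as defined on $(\Omega\times\Omega',\pi)$. The clean cost of $\pi$ is $G(\pi):=\|D_X-D_Y\|$. By the gluing lemma, $\GW(\mu,\nu)=\inf_\pi G(\pi)$.

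The estimator has two steps. The first is a least trimmed squares \cite{rousseeuw} version of the double centering used in classical multidimensional scaling:
\begin{equation}\label{eq:lts}
(\hat u_X,\hat S_X)\in\operatorname*{argmin}_{u\in L^2(P),\ S\ \eta\text{-sparse}}\big\|(\tilde D_X-u^\oplus)\one_{S^c}\big\|^2,\qquad Q_X:=\tilde D_X-\hat u_X^\oplus.
\end{equation}
We define $\hat u_Y$ and $Q_Y$ in the same way.\footnote{Minimizers exist on finite spaces. In general, take a pair within $\delta^2$ of the infimum whose $u$ is optimal for its $S$; such a $u$ exists by \eqref{eq:oplus} below. This adds $O(\delta)$ to the bounds. We suppress this term, and define $\T_\eta$ as the lower limit along $\delta=1/j\to0$.} The second step trims pairs from the residual distortion only:
\[
J(\pi)^2:=\big\|(\hat u_X-\hat u_Y)^\oplus\big\|^2+\inf_{S\ 2\eta\text{-sparse}}\big\|(Q_X-Q_Y)\one_{S^c}\big\|^2,\qquad
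\T_\eta:=\inf_{\pi\in\Pi(P,P')}J(\pi).
\]
Here sparsity is measured with respect to $\pi$. To state the error of $J$, define
\[
\psi_k(t):=t^{\frac12}(dt\wedge1)^{\frac12-\frac2k},\qquad m_k(\mu):=\big(\E|\bar X|^k\big)^{2/k},
\]
\[
\beta(\mu,t):=\sup\Big\{\int\langle\theta,x-\E X\rangle^2\,d\mu'(x):\ |\theta|=1,\ 0\le\mu'\le\mu,\ \mu'\text{ has mass at most }t\Big\}.
\]
Thus $\beta(\mu,t)$ is the most variance that mass $t$ can carry in one direction.

\begin{proposition}[Uniform approximation of the cost]\label{prop}
Let $\eta\in(0,0.24]$ and $k\ge4$. For all $\eta$-corruptions of $D_X$ and $D_Y$, the error $\sup_\pi|J(\pi)-G(\pi)|$ is at most a universal constant times each of
\begin{enumerate}
\item[(i)] $\psi_k(\eta)\,\big(m_k(\mu)+m_k(\nu)\big)$;
\item[(ii)] $\sum_{\kappa\in\{\mu,\nu\}}\Big(\sqrt d\,\beta(\kappa,\eta)+\sqrt{\eta\,\beta(\kappa,\eta)\tr\Sigma_\kappa}\Big)$;
\item[(iii)] $\|\Sigma_\mu\|_{\rm F}+\|\Sigma_\nu\|_{\rm F}$.
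\end{enumerate}
The same holds for every $\eta<1/4$ with a constant of order $(1-4\eta)^{-3/2}$.
\end{proposition}

The smaller dimension enters for the following reason. The difference of the two Gram operators has at most $d$ eigenvalues of one of the two signs, and its trace is controlled by $G(\pi)$. Its trace norm is therefore $O(\sqrt d\,G(\pi))$, however large its rank. A kernel with small trace norm correlates weakly with bounded row-sparse kernels, so trimming cannot remove much of it.

\subsection{Estimation Setting and Main Results}

In this subsection $d_1=d_2=d$.

\medskip
\noindent\textbf{Population limit.} Take $\Omega=\Omega'=[0,1]$ with Lebesgue measure. For families $\cG_1,\cG_2$, the risk of an estimator $\T$ is
\[
R_\infty(\T,\cG_1,\cG_2,\eta):=\sup\big|\T(\tilde D_X,\tilde D_Y)-\GW(\mu,\nu)\big|,
\]
where the supremum runs over datasets with $\mu\in\cG_1$, $\nu\in\cG_2$ and over their $\eta$-corruptions. The minimax risk $R_\infty(\cG_1,\cG_2,\eta)$ is the infimum over $\T$. A repeated family is written once. We begin with $\cG_k(\sigma):=\{\mu:\E_\mu|X|^k\le\sigma^k\}$.

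\begin{theorem}\label{thm:pop}
For $\eta\in(0,0.24]$, $\sigma>0$, $k\ge4$ and $d\ge1$,
\[
R_\infty(\T_\eta,\cG_k(\sigma),\eta)\asymp R_\infty(\cG_k(\sigma),\eta)\asymp\sigma^2\eta^{\frac12}(d\eta\wedge1)^{\frac12-\frac2k}.
\]
Moreover, for $\mu,\nu\in\cG_k(\sigma)$, every coupling $\hat\pi$ with $J(\hat\pi)\le\inf J+\xi$ satisfies
\[
G(\hat\pi)-\GW(\mu,\nu)\le\xi+O\big(\sigma^2\psi_k(\eta)\big).
\]
No rule for choosing a coupling has worst-case excess cost of smaller order than $\sigma^2\psi_k(\eta)$.
\end{theorem}

The upper bounds come from Proposition~\ref{prop}(i). For the lower bounds, we place small clusters on orthogonal axes and reflect half of each cluster through the origin, which changes only the distances within clusters. There is room for about $d\wedge\eta^{-1}$ clusters, and this causes the transition at $\eta=1/d$.

Next, let $\overline\cG_k(\sigma)$ consist of the laws with $\E|\langle\theta,X\rangle|^k\le\sigma^k$ for all unit vectors $\theta$. Let $\sG(\sigma)$ consist of those with $\E\exp(\langle\theta,\bar X\rangle^2/\sigma^2)\le2$ for all unit $\theta$. In \cite{gng}, these families are handled by inclusion in $\cG_k$. Here the inclusion loses a power of $d$, and we use Proposition~\ref{prop}(ii) instead.

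\begin{corollary}\label{cor}
Let $\eta\in(0,0.24]$, $k\ge4$ and $d_\eta:=d\wedge\eta^{-1}$. Then
\begin{align*}
\sigma^2\eta^{1-\frac2k}\big(\sqrt{d_\eta}+\sqrt d/k\big)&\lesssim R_\infty(\overline\cG_k(\sigma),\eta)\lesssim\sigma^2\sqrt d\,\eta^{1-\frac2k},\\
\sigma^2\eta\big(\sqrt{d_\eta}\log\tfrac1\eta+\sqrt d\big)&\lesssim R_\infty(\sG(\sigma),\eta)\lesssim\sigma^2\sqrt d\,\eta\log\tfrac1\eta,
\end{align*}
and $\T_\eta$ attains both upper bounds.
\end{corollary}

\begin{remark}[Comparison to partial GW]
Discarding points does not work in this model. Split $\Omega$ into $m=\lceil1/\eta\rceil$ equal parts and add $L$ to $D_X$ on pairs within a part. A partial coupling of mass $1-\eps$ gives these pairs mass at least $(1-\eps)^2/m$. Hence the partial GW cost diverges as $L\to\infty$, for every $\eps<1$.
\end{remark}

\begin{remark}[Role of centering]
Trimming pairs directly from $\tilde D_X-\tilde D_Y$ is suboptimal in high dimension. Take clean data with $Y=0$ and $X$ uniform on $\{\pm\sigma/4\}^d$. Assign $\lceil1/(2\eta)\rceil$ equally likely labels independently of $X$. Deleting the pairs with equal labels lowers the cost by $\gtrsim\sigma^2d\eta$.
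\end{remark}

\begin{remark}[Range of $\eta$]\label{rem:quarter}
The restriction $\eta<1/4$ is necessary. For each fixed $\eta\in(0,1/4)$, the sub-Gaussian minimax risk is of order $\sigma^2\sqrt d$. For $\eta\ge1/4$ it is of order $\sigma^2d$, which the constant estimator $0$ attains. The example behind this is a non-rigid bipartite framework, a classical object in rigidity theory \cite{br}.
\end{remark}

\noindent\textbf{Finite-sample setting.} Now $\Omega=\Omega'=\{1,\dots,n\}$ with the uniform measure, and the datasets are independent i.i.d.\ samples from $\mu$ and $\nu$. A possibly randomized adversary sees both samples and changes at most $\eta n$ entries per row of each distance matrix, keeping it symmetric. Define $R_n$ as above, with expected absolute error. The error of the plug-in estimator on clean data is
\[
\tau_n(\cG_1,\cG_2):=\sup_{\mu\in\cG_1,\,\nu\in\cG_2}\E\big|\GW(\hat\mu_n,\hat\nu_n)-\GW(\mu,\nu)\big|.
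\]

\begin{theorem}\label{thm:n}
Let $\cG$ be one of the three families, and let $\underline r$ and $\overline r$ be its lower and upper rates in Theorem~\ref{thm:pop} or Corollary~\ref{cor}. For $\eta\in(0,0.24]$ and all $n\ge1$,
\[
\underline r+R_n(\cG,0)\lesssim R_n(\cG,\eta)\le R_n(\T_\eta,\cG,\eta)\lesssim\overline r+\tau_n(\cG,\cG).
\]
For the sliced family, the constants may depend on $k$.
\end{theorem}

\subsection{The Asymmetric Case}

We now let the dimensions differ. We also consider \emph{$(\eps,\eta)$-corruption}, in which the adversary may additionally rewrite all pairs that meet a set of mass $\eps$ in each space. This includes the point corruption of \cite{gng}.

\begin{theorem}\label{thm:asym}
Let $\cG_i$ be the family $\cG_k(\sigma)$ on $\R^{d_i}$, with $k\ge4$. Theorems~\ref{thm:pop} and~\ref{thm:n} hold for the pair $(\cG_1,\cG_2)$ with $d=d_1\wedge d_2$ and universal constants. For $\eps,\eta\in(0,1/8]$, the population minimax risk under $(\eps,\eta)$-corruption is of order
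\[
\sigma^2\Big(\eps^{\frac12-\frac2k}+\eta^{\frac12}(d\eta\wedge1)^{\frac12-\frac2k}\Big).
\]
\end{theorem}

For example, aligning a dataset of any dimension with a planar one has risk $\sigma^2\eta^{1-2/k}$ under $\eta$-corruption. Aligning two datasets of dimension at least $1/\eta$ has risk $\sigma^2\sqrt\eta$. The sampling term $\tau_n(\cG_1,\cG_2)$ also has its exponent governed by $d_1\wedge d_2$ when there are enough moments \cite{zgms,kw1}.

\section{Proofs}\label{sec:proofs}

Throughout, $d=d_1\wedge d_2$. Let $u_X:=|\bar X|^2$ and $K_X(\omega,\omega'):=\langle\bar X(\omega),\bar X(\omega')\rangle$, so that $D_X=u_X^\oplus-2K_X$. The operator $K_X$ is positive semidefinite and has the same nonzero eigenvalues as $\Sigma_\mu$. Its rows integrate to zero, so it is orthogonal to every kernel $v^\oplus$.

Fix a coupling $\pi$ and write $G=G(\pi)$, $U:=u_X-u_Y$ and $N:=-2(K_X-K_Y)$. By the same orthogonality,
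\begin{equation}\label{eq:pyth}
G^2=\|U^\oplus\|^2+\|N\|^2.
\end{equation}
For $v\in L^2$ and $t$-sparse $S$, we have
\begin{equation}\label{eq:oplus}
\|v^\oplus\|^2=2\|v\|^2+2(\E v)^2,\qquad\|v^\oplus\one_S\|\le2\sqrt t\,\|v\|\le\sqrt{2t}\,\|v^\oplus\|.
\end{equation}

\begin{lemma}\label{lem:trace}
$\|N\|_*\le3\sqrt d\,G$.
\end{lemma}

\begin{proof}
By symmetry, assume $d=d_2$. The operator $H=K_X-K_Y$ is positive semidefinite on the null space of $K_Y$, which has codimension at most $d$. So $H$ has at most $d$ negative eigenvalues, and their absolute values sum to at most $\sqrt d\,\|H\|$. Also $\tr H=\E U\le\frac12\|U^\oplus\|$ by \eqref{eq:oplus}. Hence
\[
\|N\|_*=2\|H\|_*\le2\tr H+4\sqrt d\,\|H\|\le\|U^\oplus\|+2\sqrt d\,\|N\|\le3\sqrt d\,G.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sparse}
For $k\ge4$ and every $t$-sparse set $S$ over $(\Omega\times\Omega',\pi)$,
\begin{align}
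\|N\one_S\|^2&\le8\,\psi_k(t)\big(m_k(\mu)+m_k(\nu)\big)\,G,\label{eq:s1}\\
\|N\one_S\|^2&\le12\sqrt d\,\big(\beta(\mu,t)+\beta(\nu,t)\big)\,G,\label{eq:s2}\\
\|N\one_S\|^2&\le2\big(\|\Sigma_\mu\|_{\rm F}+\|\Sigma_\nu\|_{\rm F}\big)\,G.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:s1}, let $f=u_X+u_Y$ and $s=\|f\|_{L^{k/2}}\le m_k(\mu)+m_k(\nu)$. Then $|N|\le f^\oplus$ pointwise. For $h\ge0$, put $f_1=f\one_{\{f>h\}}$ and $f_2=f-f_1$. Write $N\one_S=F_1+F_2$, where $F_i=N\one_Sf_i^\oplus/f^\oplus$ and $0/0=0$. Since $|F_i|\le f_i^\oplus\one_S$, \eqref{eq:oplus} gives $\|F_1\|\le2\sqrt t\,\|f_1\|$. Every row of $|F_2|$ integrates to at most $2ht$, so $\|F_2\|_{\rm op}\le2ht$ by Schur's test. By Lemma~\ref{lem:trace},
\[
\|N\one_S\|^2=\langle F_1+F_2,N\rangle\le\|F_1\|\|N\|+\|F_2\|_{\rm op}\|N\|_*\le\big(2\sqrt t\,\|f_1\|+6ht\sqrt d\big)G.
\]
If $dt>1$, take $h=0$ and use $\|f_1\|\le s$. Otherwise take $h=s(dt)^{-2/k}$, for which $\|f_1\|^2\le h^{2-k/2}s^{k/2}=s^2(dt)^{1-4/k}$. In both cases the bracket is at most $8s\psi_k(t)$.

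For \eqref{eq:s2}, we place both datasets in the Hilbert space $L^2(\pi)$. Let $(\lambda_i,e_i)$ be the eigenpairs of $\Sigma_\mu$ with $\lambda_i>0$. The functions $\phi_i=\langle\bar X,e_i\rangle/\sqrt{\lambda_i}$ are orthonormal, so $e_i\mapsto\phi_i$ extends to a linear isometry on the range of $\Sigma_\mu$. For almost every $z\in\Omega\times\Omega'$, it maps $\bar X(z)$ to
\[
x(z):=\sum_i\sqrt{\lambda_i}\,\phi_i(z)\phi_i=K_X^{1/2}(z,\cdot),
\]
where $K_X^{1/2}$ is the operator square root. Define $y(z)=K_Y^{1/2}(z,\cdot)$ likewise, and let $\Delta=x-y$. The Powers--St{\o}rmer inequality \cite{ps} states that $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_*$ for positive semidefinite trace-class operators $A,B$. Therefore
\[
\int\|\Delta(z)\|^2\,d\pi(z)=\big\|K_X^{1/2}-K_Y^{1/2}\big\|^2\le\tfrac12\|N\|_*.
\]
Next,
\[
(K_X-K_Y)(z,z')=\langle\Delta(z),x(z')\rangle+\langle y(z),\Delta(z')\rangle.
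\]
Since $x$ is a linear isometric image of $\bar X$, the square of the first term integrates, over the section of $S$ at $z$, to at most $\beta(\mu,t)\|\Delta(z)\|^2$. The second term is handled in the same way with $z'$ fixed. Thus
\[
\|N\one_S\|^2\le4\big(\sqrt{\beta(\mu,t)}+\sqrt{\beta(\nu,t)}\big)^2\cdot\tfrac12\|N\|_*\le4\big(\beta(\mu,t)+\beta(\nu,t)\big)\|N\|_*,
\]
and Lemma~\ref{lem:trace} gives \eqref{eq:s2}.

Finally, \eqref{eq:s3} follows from $\|N\|\le G$ and $\|N\|\le2\|\Sigma_\mu\|_{\rm F}+2\|\Sigma_\nu\|_{\rm F}$.
\end{proof}

\begin{lemma}\label{lem:lts}
Let $\gamma:=1-4\eta>0$, and let $\hat u_X$ be given by \eqref{eq:lts} with tolerance $\delta\ge0$. Then
\[
\|(\hat u_X-u_X)^\oplus\|\lesssim\gamma^{-3/2}\sqrt\eta\,\Big(\delta+\min\Big\{\sqrt\eta\,m_4(\mu),\ \sqrt{\beta(\mu,\eta)\tr\Sigma_\mu},\ \|\Sigma_\mu\|_{\rm F}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Let $C$ be the corrupted set, $S=\hat S_X$ and $B=S\cup C$. Put $M=-2K_X$ and $V=(\hat u_X-u_X)^\oplus$, so that $Q_X=M-V$ outside $C$. Set
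\[
a=\|M\one_B\|,\qquad b=\|Q_X\one_{C\setminus S}\|,\qquad w=\|V\|.
\]
The set $B$ is $2\eta$-sparse, so \eqref{eq:oplus} gives $\|V\one_B\|\le2\sqrt\eta\,w$ and $\|V\one_{B^c}\|^2\ge\gamma w^2$. Since $\langle M,V\rangle=0$, we also have
\[
|\langle M\one_{B^c},V\rangle|=|\langle M\one_B,V\rangle|\le2\sqrt\eta\,aw.
\]

We first bound $b$, the size of the corrupted residuals that survive trimming. The set $S^c$ is the disjoint union of $C\setminus S$ and $B^c$. Comparing with the feasible pair $(u_X,C)$ gives $b^2+\|(M-V)\one_{B^c}\|^2\le\|M\|^2+\delta^2$. Expanding the square,
\[
b^2+\gamma w^2\le a^2+4\sqrt\eta\,aw+\delta^2\le a^2+\gamma w^2+4\eta a^2/\gamma+\delta^2.
\]
Hence $b^2\le a^2/\gamma+\delta^2$.

Because $\hat u_X$ is the least squares fit on $S^c$, we have $\langle Q_X\one_{S^c},V\rangle=0$. Consequently,
\[
\gamma w^2\le\|V\one_{B^c}\|^2=\langle M\one_{B^c},V\rangle+\langle Q_X\one_{C\setminus S},V\rangle\le2\sqrt\eta\,(a+b)w,
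\]
so $w\le4\gamma^{-3/2}\sqrt\eta\,(a+\delta)$.

It remains to bound $a$. From $|M|\le u_X^\oplus$ and \eqref{eq:oplus}, we get $a\le2\sqrt{2\eta}\,m_4(\mu)$. Integrating row by row gives $a^2\le4\beta(\mu,2\eta)\tr\Sigma_\mu$, and rescaling $\mu'$ in the definition of $\beta$ shows that $\beta(\mu,ct)\le c\,\beta(\mu,t)$ for $c\ge1$. Lastly, $a\le\|M\|=2\|\Sigma_\mu\|_{\rm F}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $V=(\hat u_X-u_X)^\oplus-(\hat u_Y-u_Y)^\oplus$. Let $C$ be the union of the two corrupted sets, lifted to $(\Omega\times\Omega')^2$, so that $C$ is $2\eta$-sparse. We have $(\hat u_X-\hat u_Y)^\oplus=U^\oplus+V$ everywhere, and $Q_X-Q_Y=N-V$ outside $C$. Choose $S=C$ in the definition of $J$. By \eqref{eq:pyth} and the triangle inequality in $L^2\times L^2$,
\[
J(\pi)\le G+\sqrt2\,\|V\|.
\]
For the reverse bound we may assume $G>0$. Replacing any $2\eta$-sparse $S$ by the $4\eta$-sparse set $B=S\cup C$ can only lower the trimmed norm. Hence
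\[
J(\pi)+\sqrt2\,\|V\|\ge\inf_B\big(G^2-\|N\one_B\|^2\big)^{1/2}\ge G-\sup_B\frac{\|N\one_B\|^2}{G},
\]
where $B$ ranges over $4\eta$-sparse sets. Bound the last term by Lemma~\ref{lem:sparse} with $t=4\eta$, and bound $\|V\|$ by Lemma~\ref{lem:lts}. This gives (ii) and (iii). For (i), use also $\psi_k(4\eta)\le4\psi_k(\eta)$, $\eta\le\psi_k(\eta)$ and $m_4\le m_k$.
\end{proof}

Our lower bounds use the following two-point argument. Suppose that $X\sim\mu$ and $X'\sim\mu'$ take values in $\R^d$, that both laws belong to the family, and that $D_X$ and $D_{X'}$ have a common $\eta$-corruption $\tilde D$. The observation $(\tilde D,D_X)$ can then come from $(X,X)$ or from $(X',X)$, so
\begin{equation}\label{eq:two}
R_\infty\ge\tfrac12\GW(\mu,\mu').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
On $\cG_k(\sigma)$ we have $m_k\le4\sigma^2$. Proposition~\ref{prop}(i) gives $\sup_\pi|J-G|\lesssim\sigma^2\psi_k(\eta)$, which implies the upper bounds for both the value and the plan.

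For the lower bounds, let $p=\eta/2$ and $m=d\wedge\lfloor1/p\rfloor$. Choose disjoint blocks $A_1,\dots,A_m\subseteq[0,1]$ of mass $p$, and a uniform random sign $\zeta$ independent of the block label. On $A_j$, set
\[
X=r\zeta e_j,\qquad X'=re_j,
\]
where $e_j$ is the $j$th basis vector. Set both to $0$ outside the blocks. Then $D_X=D_{X'}$ outside the $p$-sparse set $\bigcup_jA_j^2$. Moreover $D_X=4r^2$ with probability $mp^2/2$, while $D_{X'}\le2r^2$ always. Every coupling therefore has squared cost at least $2mp^2r^4$, and
\begin{equation}\label{eq:A}
\GW(\mu,\mu')\ge\sqrt m\,p\,r^2.
\end{equation}
For $r=\sigma(mp)^{-1/k}$, both laws lie in $\cG_k(\sigma)$ and the right side equals $\sigma^2\sqrt p\,(mp)^{1/2-2/k}$. Since $mp\ge(d\eta\wedge1)/2$, \eqref{eq:two} gives the lower bound on the risk.

For plans, define $X''$ like $X$ with a second, independent sign. Then $X''\sim\mu$ and $\|D_X-D_{X''}\|^2=8mp^2r^4$. The observation $(D_X,D_X)$ can come from $(X,X)$ or $(X'',X)$, and the GW distance is zero in both cases. By the triangle inequality, the two clean costs of any fixed coupling sum to at least $\|D_X-D_{X''}\|$. One of them is thus at least $\sqrt m\,pr^2$.
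\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{Upper bounds.} Let $g=\eta^{1-2/k}$ and $h=4\sigma^2\eta^{-2/k}$ for the sliced family. Let $g=\eta\log(1/\eta)$ and $h=\sigma^2\log(1/\eta)$ for the sub-Gaussian family. Using $\E|\langle\theta,\bar X\rangle|^k\le(2\sigma)^k$ in the first case and $\Pr(\langle\theta,\bar X\rangle^2>y)\le2e^{-y/\sigma^2}$ in the second, we get
\begin{equation}\label{eq:beta}
\beta(\mu,\eta)\le\eta h+\sup_{|\theta|=1}\E\big(\langle\theta,\bar X\rangle^2-h\big)_+\lesssim\sigma^2g.
\end{equation}
Since $\tr\Sigma_\mu\le\sigma^2d$ and $\eta\le g$, Proposition~\ref{prop}(ii) bounds the risk by $O(\sigma^2\sqrt d\,g)$.

\emph{The terms with $d_\eta$.} Use the pair in \eqref{eq:A}, for which $m\asymp d_\eta$. Both laws satisfy $\E|\langle\theta,X\rangle|^k\le pr^k$, so they lie in $\overline\cG_k(\sigma)$ when $r=\sigma p^{-1/k}$. For the sub-Gaussian family, take $r^2=\frac14\sigma^2\log(1/p)$. Both means have squared norm at most $pr^2$, so for either law
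\[
\E e^{\langle\theta,\bar X\rangle^2/\sigma^2}\le e^{2pr^2/\sigma^2}\Big(1+p\sum_j\big(e^{2r^2\theta_j^2/\sigma^2}-1\big)\Big)\le p^{-p/2}(1+\sqrt p)\le2.
\]
Here we used convexity, $\sum_j\theta_j^2\le1$ and $p\le1/8$. Now apply \eqref{eq:two} and \eqref{eq:A}.

\emph{The terms with $d$.} These follow from the previous step if $d<2\lfloor1/p\rfloor$. Otherwise let $m=\lfloor1/p\rfloor$ and $\ell=\lfloor d/(2m)\rfloor$, so that $\ell m\ge d/4$. Give each block $A_j$ its own $2\ell$ coordinates. On $A_j$, let $X$ be uniform on $\{\pm s\}^{2\ell}$ and $X'$ uniform on $\{\pm\sqrt2s\}^\ell\times\{0\}^\ell$ in those coordinates, with all other coordinates zero. Both vanish outside the blocks.

The norms of $X$ and $X'$ agree and different blocks are orthogonal, so again $D_X=D_{X'}$ outside $\bigcup_jA_j^2$. Also $\|\Sigma_\mu\|_{\rm F}=ps^2\sqrt{2\ell m}$ and $\|\Sigma_{\mu'}\|_{\rm F}=2ps^2\sqrt{\ell m}$. By \eqref{eq:pyth},
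\[
\GW(\mu,\mu')\ge2\big(\|\Sigma_{\mu'}\|_{\rm F}-\|\Sigma_\mu\|_{\rm F}\big)\ge\tfrac12ps^2\sqrt d.
\]
A Rademacher sum $W$ of variance $v$ satisfies the standard bounds
\begin{equation}\label{eq:rad}
\E|W|^k\le(kv)^{k/2},\qquad\E e^{W^2/\sigma^2}\le(1-2v/\sigma^2)^{-1/2}\quad\text{if }2v<\sigma^2.
\end{equation}
On $A_j$, the projection of either dataset on $\theta$ is such a sum with $v\le2s^2|\theta_{(j)}|^2$, where $\theta_{(j)}$ is the part of $\theta$ in the coordinates of that block. So both laws lie in $\overline\cG_k(\sigma)$ for $s^2=\sigma^2p^{-2/k}/(2k)$, and in $\sG(\sigma)$ for $s=\sigma/4$. Apply \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:quarter}]
For $\eta<1/4$, use the preceding proof, the last sentence of Proposition~\ref{prop}, and monotonicity of the risk in $\eta$. For $\eta\ge1/4$, the upper bound is $\GW\le\|D_X\|+\|D_Y\|\lesssim\sigma^2d$.

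For the lower bound we may assume $d\ge2$. Let $\ell=\lfloor d/2\rfloor$ and $s=\sigma/4$. On the first half of $[0,1]$, let $X=0$ and let $X'$ be uniform on $\{\pm s\}^\ell\times\{0\}^\ell$. On the second half, let $X$ be uniform on $\{0\}^\ell\times\{\pm\sqrt2s\}^\ell$ and $X'$ on $\{0\}^\ell\times\{\pm s\}^\ell$. Both laws are centered and lie in $\sG(\sigma)$ by \eqref{eq:rad}. Between the halves, both distance kernels equal $2\ell s^2$.

Split each half into two quarters. The kernel equal to $D_{X'}$ within quarters and to $D_X$ elsewhere is a $\frac14$-corruption of both. Under any coupling $|U|=\ell s^2$, so $\GW(\mu,\mu')\gtrsim\sigma^2d$ by \eqref{eq:pyth}. Conclude by \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:n}]
Let $L=\sigma^2$ for $\cG_k(\sigma)$ and $L=\sigma^2d$ for the other two families. We first show that
\begin{equation}\label{eq:floor}
Ln^{-1/4}\lesssim R_n(\cG,0)\le\tau_n(\cG,\cG).
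\end{equation}
The second inequality is immediate. For the first, let $\mu_q=(1-q)\delta_0+q\,\mathrm{Unif}\{\pm s\}^d$. Take $s=\sigma/\sqrt d$, $\sigma/\sqrt k$ or $\sigma/4$ for the moment, sliced or sub-Gaussian family, respectively, so that $\mu_q\in\cG$. For $q=\frac12+\frac1{4\sqrt n}$, the Kullback--Leibler divergence of $\mu_q^{\otimes n}$ from $\mu_{1/2}^{\otimes n}$ is at most $1/4$. Under any coupling of $\mu_q$ and $\mu_{1/2}$, we have $|U|=s^2d$ with probability at least $q-\frac12$. Thus $\GW(\mu_q,\mu_{1/2})\gtrsim s^2d\,n^{-1/4}$, and Le Cam's two-point bound with $\nu=\mu_{1/2}$ proves \eqref{eq:floor}.

\emph{Lower bound.} Clearly $R_n(\cG,\eta)\ge R_n(\cG,0)$. Let $p=\eta/2$. If $n<2/p^2$, then $\underline r\lesssim L\sqrt\eta\lesssim Ln^{-1/4}$ and \eqref{eq:floor} suffices. Otherwise, take the block construction $(X,X')$ above that has $\GW(\mu,\mu')\gtrsim\underline r$, and sample both datasets at the same uniform points of $[0,1]$. By Chebyshev's inequality, some block receives more than $2pn=\eta n$ points with probability at most $m/(pn)\le1/2$. Outside this event, the adversary can replace the distance matrix of the $X'$-sample by that of the $X$-sample. With $\nu=\mu$, the expected errors under the two hypotheses then sum to at least $\frac12\GW(\mu,\mu')$.

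\emph{Upper bound.} By \eqref{eq:floor}, it suffices to prove
\[
\E\big|\T_\eta-\GW(\hat\mu_n,\hat\nu_n)\big|\lesssim\overline r+Ln^{-1/4}.
\]
We apply Proposition~\ref{prop} to the empirical measures. For $\cG_k(\sigma)$, use (i) and the bound $\E m_k(\hat\mu_n)\le4\sigma^2$, which follows from Jensen's inequality.

For the other families, translate $\mu$ to have mean zero, and note that $\E|X|^4\lesssim\sigma^4d^2$. If $n<d^2$, use (iii) together with
\[
\E\|\Sigma_{\hat\mu_n}\|_{\rm F}\le\E\Big\|\frac1n\sum_iX_iX_i^\top\Big\|_{\rm F}\lesssim\sigma^2\Big(\sqrt d+\frac d{\sqrt n}\Big)\lesssim Ln^{-1/4}.
\]
If $n\ge d^2$, take $g$ and $h$ as in \eqref{eq:beta}, and let $\varphi_\theta(x)=(\langle\theta,x\rangle^2-h)_+$. With $\hat m$ the sample mean,
\[
\beta(\hat\mu_n,\eta)\le2\eta h+2\sup_{|\theta|=1}\int\varphi_\theta\,d\hat\mu_n+2|\hat m|^2.
\]
The map $y\mapsto(y-h)_+$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and the contraction inequality \cite[Theorem 4.12]{lt} give, with independent signs $\zeta_i$,
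\[
\E\sup_{|\theta|=1}\int\varphi_\theta\,d(\hat\mu_n-\mu)\lesssim\E\Big\|\frac1n\sum_i\zeta_iX_iX_i^\top\Big\|_{\rm F}\lesssim\frac{\sigma^2d}{\sqrt n}.
\]
Since $\E|\hat m|^2\le\sigma^2d/n$, \eqref{eq:beta} yields $\E\beta(\hat\mu_n,\eta)\lesssim\sigma^2(g+d/\sqrt n)$. Also $\E\tr\Sigma_{\hat\mu_n}\le\sigma^2d$, and the same bounds hold for $\nu$. By (ii) and the Cauchy--Schwarz inequality, the expected error is
\[
\lesssim\sigma^2\sqrt d\,\big(g+d/\sqrt n\big)\le\overline r+Ln^{-1/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
For moment families, the upper bounds above use only Proposition~\ref{prop}(i), which holds with $d=d_1\wedge d_2$. The lower bound constructions lie in $\R^d$, which embeds in both spaces. This proves the first claim.

Under $(\eps,\eta)$-corruption, the lower bound $\sigma^2\psi_k(\eta)$ still holds. The lower bound $\sigma^2\eps^{1/2-2/k}$ follows from \eqref{eq:two} with the pair used in \cite{gng}, namely $\delta_0$ and $(1-\eps)\delta_0+\eps\delta_a$ with $|a|=\sigma\eps^{-1/k}$.

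For the upper bound we follow the minimum distance principle \cite{dl}: output the GW distance of any pair of datasets in the families that could have produced the observation. Consider two such pairs. In each of $\Omega$ and $\Omega'$, condition on a set of mass $1-2\eps$ that avoids the corrupted points of both explanations. The conditional laws lie in $\cG_k(2\sigma)$. The restricted observation is an $\eta'$-corruption of both conditioned pairs, where $\eta'=\eta/(1-2\eps)\le1/6$. By Proposition~\ref{prop}(i), their GW distances are both within $O(\sigma^2\psi_k(\eta))$ of the value of $\T_{\eta'}$ on this observation.

Finally, \cite[Lemma 2]{gng} states that $\GW(\mu,\mu')\lesssim\sigma^2t^{1/2-2/k}$ whenever $\mu\in\cG_k(\sigma)$, $t\le0.99$, and $\mu'\le\mu/(1-t)$ is a probability measure. With $t=2\eps$ and the triangle inequality, conditioning changes each GW distance by $O(\sigma^2\eps^{1/2-2/k})$. The two candidate values therefore differ by at most the stated rate.
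\end{proof}

\section{Concluding Remarks}

The cost of contamination in GW alignment depends strongly on how the bad distances are arranged. Errors spread over all rows defeat partial GW, yet they are much less damaging than the same number of errors concentrated on a few points. For moment families we obtained the exact order of the risk, for both the value and the plan, and it depends only on the smaller dimension.

Three questions remain open. When $d\gg1/\eta$, the bounds of Corollary~\ref{cor} leave a gap of at most $\log(1/\eta)$ for sub-Gaussian data and at most $k$ for sliced moments. For these two families in unequal dimensions, the larger dimension still enters through the trace term in Proposition~\ref{prop}(ii), and we do not know whether it must. Lastly, our guarantees are statistical: both steps of $\T_\eta$ are nonconvex, and we give no efficient algorithm for them.

\begin{thebibliography}{99}\small
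\bibitem{memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 2011.
\bibitem{gng} X. Gong, S. Nietert and Z. Goldfeld. Robust alignment via partial Gromov-Wasserstein distances. arXiv:2506.21507, 2025.
\bibitem{chapel} L. Chapel, M. Z. Alaya and G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. \emph{NeurIPS}, 2020.
\bibitem{kong} L. Kong, J. Li, J. Tang and A. M.-C. So. Outlier-robust Gromov-Wasserstein for graph data. \emph{NeurIPS}, 2023.
\bibitem{cbd} A. Chakrabarty, A. Basu and S. Das. On robust cross domain alignment. arXiv:2412.15861, 2024.
\bibitem{zgms} Z. Zhang, Z. Goldfeld, Y. Mroueh and B. K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.}, 2024.
\bibitem{kw1} K. Kato and B. Wang. Convergence of empirical Gromov-Wasserstein distance. arXiv:2508.03985, 2025.
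\bibitem{kw2} K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.
\bibitem{cspw} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.}, 2011.
\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{dw} T. Deng and T. Wang. Robust multi-dimensional scaling via accelerated alternating projections. arXiv:2501.02208, 2025.
\bibitem{anw} A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.}, 2012.
\bibitem{rousseeuw} P. J. Rousseeuw. Least median of squares regression. \emph{J. Amer. Statist. Assoc.}, 1984.
\bibitem{br} E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.}, 1980.
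\bibitem{ps} R. T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 1970.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{dl} D. L. Donoho and R. C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 1988.
\end{thebibliography}

\end{document}
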